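# Norm Convergence of an Auxiliary Problem Scheme for Mixed Variational-Like Inequalities Characterizes Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ansari and Yao proved norm convergence of an auxiliary problem scheme for mixed variational-like inequalities with η-cocoercive maps. They assumed that the derivative of the auxiliary function is sequentially continuous from the weak to the strong topology. We determine the feasible sets on which their conclusion is true. Let $K$ be a closed bounded convex set in a Hilbert space, let η be Lipschitz, skew, additive, and affine, let the auxiliary function be η-strongly convex with a continuous derivative, and let the stepsize lie in their range. Then the scheme converges in norm for all problems if and only if $K$ is compact, and this is equivalent to their hypothesis. More precisely, if a sequence of $K$ converges to $z$ weakly but not in norm, then $z$ is the unique solution of a problem for which neither the iterates nor their Cesàro means converge in norm. For the classical forward-backward method, if that sequence stays at distance $r$ from $z$, the iterates can be kept at any distance less than $r/\sqrt2$. The constant $1/\sqrt2$ is the best possible.

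**Key Words.** Mixed variational-like inequalities, auxiliary problem principle, η-cocoercive maps, norm convergence, points of continuity, compactness.

## 1. Introduction

Throughout, $K$ is a nonempty closed bounded convex subset of a real Hilbert space $H$. Given maps $T:K\to H$ and $\eta:K\times K\to H$ and a lower semicontinuous convex function $f:K\to\mathbb R$, the mixed variational-like inequality asks for $z\in K$ with

$$\langle T(z),\eta(y,z)\rangle+f(y)-f(z)\ge0,\qquad\text{for all }y\in K.\tag{1}$$

Building on Cohen (Ref. 1) and on Zhu and Marcotte (Ref. 2), Ansari and Yao (Ref. 3) studied the following scheme. Fix an auxiliary function $h:K\to\mathbb R$, a stepsize $\rho>0$, and $x_0\in K$. Define $x_{n+1}\in K$ by

$$\langle\rho T(x_n)+h'(x_{n+1})-h'(x_n),\eta(y,x_{n+1})\rangle+\rho[f(y)-f(x_{n+1})]\ge0,\qquad\text{for all }y\in K.\tag{2}$$

For $\eta(y,x)=y-x$ and $h=\|\cdot\|^2/2$, this is the forward-backward method. It is the projection method if in addition $f=0$, and the proximal point method if instead $T=0$.

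Theorem 3.1 of Ref. 3 gives norm convergence of (2) for every η-cocoercive $T$. One of its hypotheses, also used in later work such as Ref. 4, is that $h'$ carries weakly convergent sequences to norm convergent ones. Although it is stated for $h$, this hypothesis restricts $K$: a short computation shows that it forces $K$ to be compact. One may therefore ask whether the restriction comes only from the proof. *Is there a noncompact set on which, for a suitable $h$, the scheme always converges in norm?*

General results on schemes of this type give weak convergence, under weak continuity assumptions; see Refs. 5–6. Failure of norm convergence in the Hilbert metric was established by Genel and Lindenstrauss (Ref. 7) for averaged nonexpansive maps, by Baillon (Ref. 8) for gradient flows, by Güler (Ref. 9) for the proximal point method, and by Hundal (Ref. 10) for alternating projections; see also Ref. 11. Recently, Bauschke and Tung (Refs. 12–13) showed that even the Cesàro means of firmly nonexpansive iterates may fail to converge in norm. In these examples, the feasible set is the whole space or is chosen together with the operator. They do not settle the question for a prescribed $K$, which may contain no ball of any infinite-dimensional subspace; the unit ball of $\ell^1$, viewed in $\ell^2$, is such a set. The closest result known to us that covers every noncompact convex set is the theorem of Lin and Sternfeld (Ref. 14). It concerns Lipschitz maps without fixed points, whereas our problems always have solutions.

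In this paper, we show that the answer is negative for every η allowed in Ref. 3 and every η-strongly convex $h$ with a continuous derivative. The continuity hypothesis of Ansari and Yao is thus necessary as well as sufficient, and this equivalence holds at each point of $K$ separately (Theorem 3.3). For the forward-backward method, we also obtain sharp bounds on the size of the failure (Corollary 3.1).

From Baillon and Hundal we take the idea of turning the iterates through a succession of plane sectors. Their explicit computations are not available for a general pair $(K,h)$, since we control neither the boundary of $K$ nor the shape of the iterates. We use instead the monotonicity of Bregman distances (Ref. 5). It shows that turning through an angle $\tau$ decreases the Bregman distance to the solution by only $o(\tau)$.

## 2. Preliminaries

A map $T:K\to H$ is η-cocoercive with constant $\alpha>0$ (Ref. 3) if

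$$\langle T(x)-T(y),\eta(x,y)\rangle\ge\alpha\|T(x)-T(y)\|^2,\qquad\text{for all }x,y\in K.$$

The following assumptions are in force throughout.

**(H1)** There is $\lambda>0$ with $\|\eta(x,y)\|\le\lambda\|x-y\|$. Moreover, η is affine in its first variable, and for all $x,y,z\in K$,
$$\eta(x,y)+\eta(y,x)=0,\qquad \eta(x,y)=\eta(x,z)+\eta(z,y).$$

**(H2)** The derivative $h':K\to H$ is norm continuous, and $h$ is η-strongly convex with constant $\mu>0$; that is,

$$D(y,x):=h(y)-h(x)-\langle h'(x),\eta(y,x)\rangle\ge(\mu/2)\|y-x\|^2,\qquad\text{for all }x,y\in K.\tag{3}$$

Both follow from the hypotheses of Theorem 3.1 in Ref. 3. Of $h'$, we use only its continuity and (3). Adding (3) to the same inequality with $x,y$ interchanged gives

$$\langle h'(y)-h'(x),\eta(y,x)\rangle\ge\mu\|y-x\|^2.\tag{4}$$

For $z\in K$, put

$$r(z)=\sup\Big\{\limsup_{i\to\infty}\|y_i-z\|:\ y_i\in K,\ y_i\rightharpoonup z\Big\}.$$

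We call $z$ a *point of continuity* of $K$ if $r(z)=0$. Since $K$ is weakly sequentially compact, it is compact if and only if all its points are points of continuity.

We write $d_C$ and $P_C$ for the distance to, and the projection onto, a closed convex set $C$. The function $d_C^2/2$ is convex, and its gradient $I-P_C$ is firmly nonexpansive (Ref. 15). The Cesàro means of a sequence $\{x_n\}$ are $\bar x_n=(x_1+\dots+x_n)/n$.

**Proposition 2.1.** There is a linear map $L:H\to H$ with $\|L\|\le\lambda$ and $\eta(y,x)=L(y-x)$. It maps $K$ onto a closed bounded convex set, homeomorphically for both the weak and the norm topologies.

**Proof.** Fix $\hat x\in K$ and put $g=\eta(\cdot,\hat x)$. Then $g$ is affine and $\eta(y,x)=g(y)-g(x)$. The linear part of $g$ is defined on the subspace $\bigcup_{t>0}t(K-K)$, where its norm is at most λ. Extend it to $H$ with the same bound.

By (4), $L$ is injective on the weakly compact set $K$. Hence it is a weak homeomorphism onto the weakly compact convex set $L(K)$.

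Suppose that $Lx_k\to Lx$ in norm, with $x_k,x\in K$. Choose $t\in(0,1]$ so that $\|h'(x+t(x_k-x))-h'(x)\|\le1$ for all $k$. Then (4) gives $\mu t\|x_k-x\|^2\le\|L(x_k-x)\|\to0$. □

Replace $K$ by $L(K)$, and compose $T,f,h,h'$ with $L^{-1}$. This preserves (1), (2), the values of $D$, the constant α, Cesàro means, and both kinds of convergence. It leads to the *standard case*

$$\eta(y,x)=y-x,\qquad D(y,x)\ge(\nu/2)\|y-x\|^2,\qquad \nu=\mu/\lambda^2.$$

In this case, $h$ is convex and continuous, because
$$\langle h'(x),y-x\rangle\le h(y)-h(x)\le\langle h'(y),y-x\rangle.$$
We may also translate $K$.

**Lemma 2.1.** In the standard case, (2) has a unique solution $x_{n+1}$, and for all $y\in K$,

$$D(y,x_n)-D(y,x_{n+1})\ge D(x_{n+1},x_n)+\rho\langle T(x_n),x_{n+1}-y\rangle+\rho[f(x_{n+1})-f(y)].\tag{5}$$

**Proof.** The lower semicontinuous convex function $h+\rho f+\langle\rho T(x_n)-h'(x_n),\cdot\rangle$ has a minimizer $x$ on $K$. Compare $x$ with $y_t=x+t(y-x)$, and use the convexity of $f$ and the bound $h(y_t)-h(x)\le t\langle h'(y_t),y-x\rangle$. Dividing by $t$ and letting $t\downarrow0$ gives (2). Uniqueness follows from (4). Finally, (5) is (2) combined with the identity

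$$\langle h'(x_{n+1})-h'(x_n),y-x_{n+1}\rangle=D(y,x_n)-D(y,x_{n+1})-D(x_{n+1},x_n).\qquad\square$$

**Lemma 2.2.** Let $y_i\rightharpoonup0$ with $\inf_i\|y_i\|>0$. After passing to a subsequence, the spaces $V_m=\overline{\operatorname{span}}\{y_i:i\ge m\}$ satisfy $\bigcap_mV_m=\{0\}$. For every nonempty compact convex $Q\subset K$, the closed convex sets $C_m=(Q+V_m)\cap K$ then satisfy $P_{C_m}x\to P_Qx$ for all $x\in H$.

**Proof.** Put $u_i=y_i/\|y_i\|$ and choose the subsequence so that $\sum_{i\ne j}\langle u_i,u_j\rangle^2\le1/4$. The Gram matrix then differs from the identity by an operator of norm at most $1/2$. Thus $(t_i)\mapsto\sum t_iu_i$ is an isomorphism of $\ell^2$ onto $V_1$, which proves the first assertion.

Suppose that $x=q_m+v_m$ with $q_m\in Q$ and $v_m\in V_m$ for all $m$. A cluster point $q$ of $\{q_m\}$ satisfies $x-q\in\bigcap_m V_m$. Hence the sets $C_m$ decrease to $Q$. For $l\ge m$,
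$$\|P_{C_l}x-P_{C_m}x\|^2\le d_{C_l}^2(x)-d_{C_m}^2(x).$$
So the projections converge to a point of $Q$ at distance at most $d_Q(x)$ from $x$. □

**Lemma 2.3.** In the standard case, suppose that $0\in K$ and put $E(x)=D(0,x)$. For $w\in K$ and $0<t<1$, define

$$\Pi_{w,t}(x)=E(x)-\frac{D(tw,x)}{1-t}.$$

Then $\Pi_{w,t}$ is continuous and $\Pi_{w,t}\le E$. It is nondecreasing along every sequence for which $D(w,x_n)$ is nonincreasing.

**Proof.** Since $y\mapsto D(y,x)-h(y)$ is affine,
$$D(tw,x)-h(tw)=t[D(w,x)-h(w)]+(1-t)[E(x)-h(0)].$$
Therefore $\Pi_{w,t}(x)$ equals $-\frac t{1-t}D(w,x)$ plus a constant independent of $x$. The other assertions are immediate. □

## 3. Convergence of the Iterative Scheme

The stepsize range of Ref. 3 is

$$0<\rho<2\alpha\mu/\lambda^2.\tag{6}$$

We begin with sufficiency. The argument is the usual one for forward-backward methods (Refs. 2, 3, 6, 15). We include it because we assume less about $h'$ than Ref. 3 does.

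**Theorem 3.1.** Assume (H1), (H2), and (6), and let $T$ be η-cocoercive with constant α. Then (1) has a solution, and every sequence generated by (2) has the following properties:

(i) $D(z,x_n)$ is nonincreasing for each solution $z$, and $\eta(x_{n+1},x_n)\to0$;

(ii) every weak cluster point is a solution;

(iii) if some weak cluster point is a point of continuity of $K$, the whole sequence converges to it in norm.

**Proof.** We work in the standard case. The solutions of (1) are the fixed points of the nonexpansive map
$$x\mapsto\operatorname*{argmin}_{y\in K}\big\{\tfrac12\|y-x+\alpha T(x)\|^2+\alpha f(y)\big\}.$$
One exists by Browder's theorem that a nonexpansive self-map of $K$ has a fixed point (Ref. 16).

Let $z$ be a solution, and put
$$\varphi(x)=\langle T(z),x-z\rangle+f(x)-f(z)\ge0,\qquad a_n=\|T(x_n)-T(z)\|,\qquad b_n=\|x_{n+1}-x_n\|.$$
By (5) and cocoercivity,

$$D(z,x_n)-D(z,x_{n+1})\ge\rho\varphi(x_{n+1})+\rho\alpha a_n^2-\rho a_nb_n+(\nu/2)b_n^2.$$

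The quadratic form on the right is positive definite by (6). This proves (i), and it shows that $a_n\to0$ and $\varphi(x_n)\to0$.

Let $x_{n_k}\rightharpoonup x^*$. Weak lower semicontinuity gives $\varphi(x^*)=0$. Also,
$$\alpha\|T(x_{n_k})-T(x^*)\|^2\le\langle T(x_{n_k})-T(x^*),x_{n_k}-x^*\rangle\to0,$$
so $T(x^*)=T(z)$. The left side of (1) at $x^*$ is therefore $\varphi(y)-\varphi(x^*)\ge0$. This proves (ii).

If $r(x^*)=0$, then $x_{n_k}\to x^*$ in norm, and $D(x^*,x_{n_k})\to0$. By (i), $D(x^*,x_n)\to0$, which proves (iii). □

The main result is the following converse.

**Theorem 3.2.** Assume (H1) and (H2). Let $\alpha,\rho>0$, and let $z\in K$ and $c$ satisfy $0<c<\mu\,r(z)^2/4$. Then there exist an η-cocoercive map $T$ with constant α and a point $x_0\in K$ such that, with $f=0$:

(i) $z$ is the only solution of (1), and the sequence generated by (2) converges weakly to $z$;

(ii) $D(z,x_n)\ge c$ for all $n$, and $D(z,\bar x_n)\ge c$ for infinitely many $n$.

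In particular, neither $\{x_n\}$ nor $\{\bar x_n\}$ converges in norm. The same conclusions hold with $T=0$ and a suitable convex Lipschitz function $f$.

We prepare the proof in the standard case with $z=0$. Fix $x_0\in K$ and put
$$\ell=\min\{1/\alpha,\ \nu/(2\rho)\}.$$
A *penalty* is a finite or countable sum

$$F=\tfrac12\sum_i\varepsilon_id_{C_i}^2,\qquad\varepsilon_i>0,\qquad W(F):=\sum_i\varepsilon_i\le\ell,$$

where the $C_i$ are closed convex subsets of $K$ containing $0$. The empty sum is allowed. The zero set of $F$ in $K$ is $Z(F)=K\cap\bigcap_iC_i$. The gradient $F'=\sum\varepsilon_i(I-P_{C_i})$ is ℓ-Lipschitz. It is also cocoercive with constant $1/\ell\ge\alpha$, by firm nonexpansiveness and the Cauchy–Schwarz inequality.

We treat the cases $(T,f)=(F',0)$ and $(T,f)=(0,F)$ together, writing $s=0$ for the first and $s=1$ for the second. The value of $s$ is fixed from now on. In both cases, the solution set of (1) is $Z(F)$, and the iterates $x_n=x_n(F)$ starting from $x_0$ satisfy

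$$\langle\rho F'(x_{n+s})+h'(x_{n+1})-h'(x_n),y-x_{n+1}\rangle\ge0,\qquad\text{for all }y\in K.\tag{7}$$

For $s=1$, this follows by differentiating (2) along the segment from $x_{n+1}$ to $y$.

**Lemma 3.1.** Let $F$ be a penalty.

(i) For each $q\in Z(F)$, the sequence $D(q,x_n(F))$ is nonincreasing. Moreover, $F(x_n(F))\to0$.

(ii) If $G_j$ are penalties and $G_j'\to F'$ pointwise on $K$, then $x_n(G_j)\to x_n(F)$ for each $n$.

**Proof.** (i) Convexity and the Lipschitz continuity of $F'$ give
$$\langle F'(x_n),x_{n+1}-q\rangle\ge F(x_{n+1})-(\ell/2)\|x_{n+1}-x_n\|^2.$$
Since $\rho\ell\le\nu$, inequality (5) yields, for either value of $s$,
$$D(q,x_n)-D(q,x_{n+1})\ge\rho F(x_{n+1}).$$
Both assertions follow, as $0\in Z(F)$.

(ii) Write $\tilde x_n=x_n(G_j)$. Test each of the two inequalities (7) with the other iterate, and add. This gives

$$\nu\|x_{n+1}-\tilde x_{n+1}\|\le\|h'(x_n)-h'(\tilde x_n)\|+\rho\|F'(x_{n+s})-G_j'(x_{n+s})\|+\rho\ell\|x_{n+s}-\tilde x_{n+s}\|.$$

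Since $\rho\ell\le\nu/2$ and $h'$ is continuous, the assertion follows by induction on $n$. □

The next lemma brings the iterates close to a compact set while keeping a whole tail space available for later use.

**Lemma 3.2.** Let $V_m$ be as in Lemma 2.2. Let $F$ be a finite penalty with $W(F)<\ell$, and let $Q\subset Z(F)$ be compact and convex, with $0\in Q$. Suppose that
$$\Pi_{w,t}(x_N(F))>b$$
for some $w\in Q$, $t\in(0,1)$, $N\ge0$, and $b\in\mathbb R$. Given $\tau>0$ and an integer $N_0$, there exist $\varepsilon>0$ and $m,n>N_0$ such that the penalty

$$\tilde F=F+(\varepsilon/2)d_C^2,\qquad C=(Q+V_m)\cap K,$$

satisfies $W(\tilde F)<\ell$ and:

(i) $\|x_i(\tilde F)-x_i(F)\|<\tau$ for $i\le N_0$;

(ii) $d_Q(x_n(\tilde F))<\tau$, $\ E(x_n(\tilde F))>b$, and $E(\bar x_n(\tilde F))>b$.

**Proof.** First consider $G=F+(\varepsilon/2)d_Q^2$. By Lemma 3.1(ii), we can fix ε so small that $W(G)<\ell$, that (i) holds for $G$, and that $\Pi_{w,t}(x_N(G))>b$.

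We have $Z(G)=Q$, and $d_Q(x_n(G))\to0$ by Lemma 3.1(i). Since $Q$ is compact, a subsequence converges in norm to some $x^*\in Q$. The monotonicity of $D(x^*,x_n(G))$ then shows that the whole sequence converges to $x^*$, and so do its means. By Lemmas 2.3 and 3.1(i),

$$E(x^*)\ge\Pi_{w,t}(x^*)\ge\Pi_{w,t}(x_N(G))>b.$$

Hence (ii) holds for $G$ at some $n>N_0$.

Conditions (i) and (ii) are strict inequalities involving finitely many iterates. By Lemmas 2.2 and 3.1(ii), they persist when $Q$ is replaced in $G$ by $(Q+V_m)\cap K$ with $m$ large. □

**Proposition 3.1.** In the standard case, let $1\le p\le2$, let $0<c<c^*$, and let $y_i\rightharpoonup0$. Suppose that

$$ay_i+by_j\in K,\qquad E(ay_i+by_j)\ge c^*\tag{8}$$

whenever $i<j$, $a,b\ge0$, and $a^p+b^p=1$. Then there exist $x_0\in K$ and a penalty $F$ with $Z(F)=\{0\}$ such that $E(x_n(F))\ge c$ for all $n$ and $E(\bar x_n(F))\ge c$ for infinitely many $n$.

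**Proof.** Note that $0\in K$, since $K$ is weakly closed. As $E$ is continuous, $E(0)=0$, and $E(y_i)\ge c^*$, we have $\inf\|y_i\|>0$. Pass to a subsequence as in Lemma 2.2. Choose $t_0\in(0,1)$ so that $x_0=t_0y_1$ satisfies $c<E(x_0)<c^*$. By Lemma 3.1(i), all iterates of all penalties lie in the closed set
$$B=\{x\in K:E(x)\le E(x_0)\}.$$

Call a pair $(F,k)$ *admissible* if $F$ is a finite penalty with $W(F)<\ell$ and:

(A) $([0,y_k]+V_m)\cap K\subset Z(F)$ for some $m>k$;

(B) $\Pi_{w,t}(x_N(F))>c$ for some $w\in[0,y_k]$, $t\in(0,1)$, and $N\ge0$.

The pair $(0,1)$ is admissible, with $w=y_1$, $t=t_0$, and $N=0$. For every admissible pair,

$$E(x_n(F))>c,\qquad\text{for all }n.\tag{9}$$

Indeed, Lemmas 2.3 and 3.1(i) give this for $n\ge N$, and $E$ is nonincreasing along the iterates.

*Geometry of One Turn.* Let $(F,k)$ be admissible, with $m$ as in (A). We shall add finitely many terms to $F$ and obtain an admissible pair $(F^+,m)$ with $Z(F^+)\subset V_k$. Put

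$$\Gamma(v)=\frac{(1-v)y_k+vy_m}{((1-v)^p+v^p)^{1/p}},\qquad Q_u=\{\theta\,\Gamma(v):0\le\theta\le1,\ u\le v\le1\},$$

for $u,v\in[0,1]$. The set $Q_u$ consists of the points $ay_k+by_m$ with $a,b\ge0$, $a^p+b^p\le1$, and $b\ge u(a+b)$. Hence these sets are compact and convex, and they decrease from $Q_0\supset[0,y_k]$ to $Q_1=[0,y_m]$. By (8) and (A), $Q_0\subset Z(F)$.

Let β be a Lipschitz constant of Γ. For $u<u'$, every point of $Q_u$ lies within $\beta(u'-u)$ of $Q_{u'}$.

By (8), the compact arc $\Gamma([0,1])$ is at a positive distance δ from $B$. Let $R=\max\|\Gamma\|$. Since $0\in B$, we have $\delta\le R$. Put $t^+=1-\delta/(2R)\in(0,1)$. We claim that

$$x\in B,\quad q\in Q_u,\quad\|x-q\|\le\delta/2\quad\Longrightarrow\quad q/t^+\in Q_u.\tag{10}$$

Indeed, if $q=\theta\Gamma(v)$ with $v\ge u$, then $(1-\theta)R\ge\|q-\Gamma(v)\|\ge\delta/2$. Thus $\theta\le t^+$.

Define
$$\omega(\xi)=\sup\{\|h'(x)-h'(q)\|:q\in Q_0,\ x\in K,\ \|x-q\|\le\xi\}.$$
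As $Q_0$ is compact and $h'$ is continuous, $\omega(\xi)\to0$ when $\xi\downarrow0$. For $q,x$ as in this supremum,

$$D(q,x)\le\langle h'(q)-h'(x),q-x\rangle\le\xi\,\omega(\xi).\tag{11}$$

Choose $b_0>c$ such that the inequality in (B) holds with $b_0$ in place of $c$. For an integer $M\ge1$, put
$$\tau=\beta/M,\qquad\sigma=2\tau\,\omega(2\tau)/(1-t^+).$$
Then $M\sigma=2\beta\omega(2\tau)/(1-t^+)\to0$ as $M\to\infty$. Fix $M$ so that

$$2\tau\le\delta/2,\qquad b_0-M\sigma>c.\tag{12}$$

*Execution of the Turn.* For $j=0,\dots,M-1$, we construct a penalty $F_j$ with $Q_{j/M}\subset Z(F_j)$ and an iterate $x^{(j)}$ of $F_j$ such that

$$d_{Q_{j/M}}(x^{(j)})<\tau,\qquad E(x^{(j)})>b_0-j\sigma.\tag{13}$$

For $j=0$, apply Lemma 3.2 to $F$ and $Q_0$, with the data in (B), with $b=b_0$, and with $N_0\ge m$.

Suppose that (13) holds for $j$. There is $q\in Q_{(j+1)/M}$ with $\|x^{(j)}-q\|<2\tau$. By (10) and (12), the point $w^+=q/t^+$ belongs to $Q_{(j+1)/M}$. By (11),

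$$\Pi_{w^+,t^+}(x^{(j)})=E(x^{(j)})-\frac{D(q,x^{(j)})}{1-t^+}>b_0-(j+1)\sigma.\tag{14}$$

If $j+1<M$, Lemma 3.2, applied to $F_j$ and $Q_{(j+1)/M}$, gives $F_{j+1}$ and (13) for $j+1$.

If $j+1=M$, put $F^+=F_{M-1}$. Then $w^+\in[0,y_m]$, so (12) and (14) give (B) for $(F^+,m)$. To verify (A), take $m'>m$ larger than all tail indices used in the turn. The set $([0,y_m]+V_{m'})\cap K$ lies in each of the sets just added. It also lies in $V_m\cap K\subset Z(F)$. Thus $(F^+,m)$ is admissible. The first set added is contained in $Q_0+V_m\subset V_k$, so $Z(F^+)\subset V_k$.

*Passage to the Limit.* Repeat the turn indefinitely, starting from $(0,1)$. Each application of Lemma 3.2 supplies an index $n$ with $E(\bar x_n)>c$; call this index *marked*. In every later application, take $N_0$ larger than all marked indices. Take the tolerance in the lemma at most τ, and so small that the finitely many marked inequalities persist.

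We obtain admissible pairs $(F^{(l)},k_l)$ with $k_l\to\infty$, each penalty extending the preceding sum. Let $F$ be the full sum. Then $W(F)\le\ell$, and
$$0\in Z(F)\subset\bigcap_lV_{k_l}=\{0\}.$$
The gradients of $F^{(l)}$ converge to $F'$ uniformly on $K$. By Lemma 3.1(ii) and (9), $E(x_n(F))\ge c$ for every $n$. In the same way, $E(\bar x_n(F))\ge c$ at each of the infinitely many marked indices. □

**Proof of Theorem 3.2.** Choose $0<r_1<r_2<r(z)$ with $c<c^*:=\mu r_1^2/4$. Choose $y_i\in K$ with $y_i\rightharpoonup z$ and $\|y_i-z\|\ge r_2$. Passing to a subsequence, we may assume that
$$\langle y_i-z,y_j-z\rangle\ge-(r_2^2-r_1^2),\qquad\text{for }i\ne j.$$
For $a,b\ge0$ with $a+b=1$, it follows that

$$\|ay_i+by_j-z\|^2\ge r_2^2(a^2+b^2)-2ab(r_2^2-r_1^2)\ge r_1^2/2.$$

Hence $D(z,ay_i+by_j)\ge c^*$ by (3). In the variable $L(x-z)$, this is (8) with $p=1$.

Let $F$ be given by Proposition 3.1, and return to the original variable. Take either
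$$T(x)=F'(L(x-z)),\ f=0,\qquad\text{or}\qquad T=0,\ f(x)=F(L(x-z)),$$
according to the value of $s$. Then $z$ is the only solution, and (ii) holds. Since $F$ tends to zero along the iterates and is weakly lower semicontinuous, $x_n\rightharpoonup z$, and therefore $\bar x_n\rightharpoonup z$. Neither convergence holds in norm, because $D(z,\cdot)$ is continuous and vanishes at $z$. □

We can now answer the question of Section 1.

**Theorem 3.3.** Assume (H1) and (H2), and fix α and ρ satisfying (6). Consider the problems (1) in which $T$ is η-cocoercive with constant α. For $z\in K$, the following are equivalent:

(a) $z$ is a point of continuity of $K$;

(b) $h'(y_i)\to h'(z)$ in norm whenever $y_i\in K$ and $y_i\rightharpoonup z$;

(c) for every problem whose only solution is $z$, all sequences generated by (2) converge in norm;

(d) for every such problem with $f=0$, their Cesàro means converge in norm;

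(e) for every such problem with $T=0$, their Cesàro means converge in norm.

Furthermore, (2) converges in norm for all problems and all starting points if and only if $K$ is compact. This happens if and only if $h'$ is sequentially continuous on $K$ from the weak to the strong topology.

**Proof.** By (H2), (a) implies (b). By (4), $\mu\|y_i-z\|\le\lambda\|h'(y_i)-h'(z)\|$, so (b) implies (a). Theorem 3.1 shows that (a) implies (c), which implies (d) and (e). If (a) fails, Theorem 3.2 shows that (d) and (e) both fail.

If $K$ is compact, Theorem 3.1(iii) applies to every problem, whether or not its solution is unique. If $K$ is not compact, (a) fails at some point. The last assertion follows from the equivalence of (a) and (b). □

**Remark 3.1.** Conditions (c)–(e) turn out to be independent of $h$, η, and ρ. On the unit ball of an infinite-dimensional space, for example, they hold exactly at the points of the sphere. Theorem 3.3 also shows that hypotheses (i)(d) and (iii) in Theorem 3.1 of Ref. 3 can be omitted when $K$ is closed. We make no claim for kernels that violate (H1), or for auxiliary functions whose derivative is not defined and continuous on all of $K$.

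For the classical method, the size of the failure can be estimated sharply.

**Corollary 3.1.** Let $\eta(y,x)=y-x$, $h=\|\cdot\|^2/2$, and $0<\rho<2\alpha$. Let $\Delta(z)$ be the supremum of $\lim_n\|x_n-z\|$ over all starting points and all problems (1) in which $T$ is cocoercive with constant α and $z$ is the only solution. Then

$$r(z)/\sqrt2\le\Delta(z)\le r(z).$$

For $1\le p\le2$ and $K=\{x\in\ell^2:\sum_i|x(i)|^p\le1\}$, one has

$$r(0)=1,\qquad\Delta(0)=2^{1/2-1/p}.$$

Thus both constants are sharp, and every intermediate ratio occurs.

**Proof.** Here $\lambda=\mu=1$ and $D(z,x)=\|x-z\|^2/2$. The two bounds follow from Theorems 3.2 and 3.1, respectively.

In the example, $K$ lies in the unit ball and contains the unit vectors $e_i$, so $r(0)=1$. If $a,b\ge0$ and $a^p+b^p=1$, then $a^2+b^2\ge2^{1-2/p}$. Proposition 3.1, with $y_i=e_i$ and $c^*=2^{-2/p}$, gives $\Delta(0)\ge2^{1/2-1/p}$. For $p=2$, we are done.

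Let $p<2$, and suppose that a sequence of iterates has $\|x_n\|\to\gamma>0$. By Theorem 3.1, $x_n\rightharpoonup0$ and $b_n=\|x_{n+1}-x_n\|\to0$. Let $M_n=\max_i|x_n(i)|$, attained at the index $i_n$. We have
$$\gamma^2\le\|x_n\|^2\le M_n^{2-p}.$$
So $M_n$ is bounded away from zero, and weak convergence forces $i_n\to\infty$. In particular, $i_{n+1}\ne i_n$ infinitely often. For such $n$,
$$|x_n(i_{n+1})|\ge M_{n+1}-b_n\ge M_n-2b_n,$$
and hence $M_n^p+(M_n-2b_n)^p\le1$ when $n$ is large. Therefore $\liminf M_n\le2^{-1/p}$, and $\gamma^2\le2^{1-2/p}$. □

Finally, examples of the kind found in Refs. 7 and 12 exist in every noncompact $K$.

**Corollary 3.2.** Fix $0<\theta\le1$. For a firmly nonexpansive map $U:K\to K$, consider the iteration $x_{n+1}=(1-\theta)x_n+\theta Ux_n$. If $K$ is compact, it always converges in norm. If $K$ is not compact, there exist such a map $U$, with exactly one fixed point, and a starting point for which neither $\{x_n\}$ nor $\{\bar x_n\}$ converges in norm.

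**Proof.** Take $\eta(y,x)=y-x$, $h=\|\cdot\|^2/2$, $\alpha=1$, $\rho=\theta$, and $f=0$. With $T=I-U$, the scheme (2) is the stated iteration. So the first assertion follows from Theorem 3.1.

If $K$ is not compact, translate a point with $r(z)>0$ to the origin. Let $F$ be the penalty in the proof of Theorem 3.2, with $s=0$. Since $W(F)\le1$, the map

$$U=I-F'=(1-W(F))I+\sum_i\varepsilon_iP_{C_i}$$

is a convex combination of firmly nonexpansive self-maps of $K$. It is therefore itself such a map, and its fixed point set is $Z(F)=\{0\}$. Theorem 3.2 gives the conclusion. □
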